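\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}[Lemma]{Theorem}
\newtheorem{Proposition}[Lemma]{Proposition}
\newtheorem{Corollary}[Lemma]{Corollary}

\begin{document}
\title{Distributed flow admission and scheduling at asymptotically a quarter of the induced star number}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Consider a wireless network whose interference is described by a conflict graph with induced star number $\sigma$. The row constraints give a distributed mechanism for admitting and scheduling flows, and Ganesan showed that in the worst case it is a factor of exactly $\sigma$ away from optimal. We determine the best possible factor asymptotically, allowing randomization, messages of any size and unrestricted local computation. For every $\sigma\ge2$ we give a local admission test and a distributed scheduler whose factor is less than both $(\sigma+1)/2$ and $\sigma/4+\frac12\ln\sigma+1$. The radius of the test and the number of rounds depend only on $\sigma$. For $0<\eps\le1$ and $\sigma$ larger than a polynomial in $1/\eps$, a second mechanism attains the factor $\sigma/(4-\eps)$ with a one-hop test and $O(\eps^{-1}\log(2/\eps))$ rounds. No test or scheduler of bounded radius has a factor below $\sigma/4$ on all graphs with induced star number at most $\sigma$. The constant $1/4$ was recently attained by centralized algorithms for weighted independent sets. Here it is attained for every link simultaneously, in a number of rounds independent of the size and degrees of the network.
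\end{abstract}

\section{Introduction}

Links of a wireless network that interfere with each other must transmit at different times. When each link asks for a guaranteed share of the airtime, the network has two tasks. It must decide whether the requests can be met (admission control), and it must find transmission times that meet them (scheduling). In a large network both tasks should be carried out with information from nearby links only.

The standard solution is given by the \emph{row constraints}: a link accepts if its own demand and the demands of its interfering neighbors add up to at most the available time. This test ignores the possibility that several neighbors transmit together. Ganesan \cite[Theorem~3]{G11} proved that the resulting loss is exactly the induced star number $\sigma$ of the conflict graph. We ask how much of this loss is forced by locality. For large $\sigma$, the answer is a quarter.

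Section~\ref{sec:model} sets up the model, and Section~\ref{sec:prior} compares our results with earlier work. Section~\ref{sec:dist} gives a mechanism for every $\sigma\ge2$. Section~\ref{sec:nbhd} gives a faster mechanism with a one-hop test for large $\sigma$. The lower bound is in Section~\ref{sec:lower}. Sections~\ref{sec:ex} and~\ref{sec:frac} contain examples and a restatement for fractional coloring.

\subsection{Model and problem formulation}\label{sec:model}

The conflict graph $G_C=(L,L')$ is a finite simple graph. Its vertices are the links, and adjacent links cannot be active together. Let $B_d(\ell)$ be the set of links within distance $d$ of $\ell$ in $G_C$. Write $\Gamma[\ell]=B_1(\ell)$ and $\Gamma[A]=\bigcup_{\ell\in A}\Gamma[\ell]$. For a vector $x$ on $L$, write $x(W)=\sum_{\ell\in W}x_\ell$. The \emph{induced star number} $\sigma(G_C)$ is the largest number of pairwise nonadjacent neighbors of a link.

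A demand vector $\tau\ge0$ is \emph{feasible within duration $T$} if the independent sets can be given durations of total at most $T$ so that each link $\ell$ is active for time at least $\tau_\ell$. Equivalently, some random independent set contains each $\ell$ with probability at least $\tau_\ell/T$. By discarding links at random, these probabilities can be lowered to any prescribed smaller values. Let $T^*(\tau,W)$ be the least duration within which the restriction of $\tau$ to $W$ is feasible, and let $P_I=\{\tau\ge0:T^*(\tau,L)\le1\}$.

Links have distinct identifiers. The \emph{distance-$d$ view} of $\ell$ is the graph induced by $B_d(\ell)$, rooted at $\ell$, with its identifiers and demands. In a \emph{distance-$d$ test}, each link accepts or rejects as a function of this view, and $\tau$ is admitted if all links accept. Suppose a test admits a set $P\subseteq P_I$ when $T=1$. As in \cite{G11}, its \emph{worst-case performance}, or \emph{factor}, on $G_C$ is
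\[
\inf\{\beta\ge1:P_I\subseteq\beta P\}.
\]
The row constraints are $\tau(\Gamma[\ell])\le T$ for all $\ell$. Ganesan's theorem says that if $G_C$ has an edge, then
\begin{equation}\label{eq:row}
\max_{\tau\in P_I}\ \max_{\ell\in L}\ \tau(\Gamma[\ell])=\sigma(G_C).
\end{equation}

A \emph{scheduler} is a randomized algorithm that runs in synchronous rounds. In each round, links exchange messages with their neighbors in $G_C$. Message sizes and local computation are unrestricted. The scheduler \emph{serves} $\tau$ within duration $T$ if it always selects an independent set, and selects each $\ell$ with probability at least $\tau_\ell/T$. This implies that $\tau$ is feasible. Independent runs, one for each time slot, give every link its share of the slots in the long run.

\subsection{Prior work and our contributions}\label{sec:prior}

The sufficiency of the row constraints is shown in \cite{GMW,HR}, and their performance under particular interference models is studied in \cite{G11,G20}. Maximal scheduling \cite{CKLS} and the constant-time schedulers of \cite{GLS,LR} have guarantees governed by the same parameter, namely at best about a fraction $1/\sigma$ of $P_I$. Better guarantees are known for special topologies, and for schemes that refine a schedule over an unbounded number of slots. We know of no earlier scheduler that beats the factor $\sigma$ on general conflict graphs in a bounded number of rounds.

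More is known if the schedule may be computed centrally. McDiarmid's local form of the fractional Reed bound, in the weighted version of Edwards and King \cite{EK}, yields a distance-1 test with factor at most $(\sigma+1)/2$. For maximum weight independent set, Hajiaghayi and Mittal \cite{HM} obtain the approximation ratio $\sigma/4+O(\sigma\log\log\sigma/\log\sigma)$, and $\sigma/4+O(\sqrt\sigma)$ for unit weights. Hu, Ma, Wu, Zhang and Chen \cite{Hu} obtain $(1/4+\eps)\sigma+O_\eps(1)$. Both papers round linear programs built from local distributions on independent sets. By duality, such a rounding for all weights gives a sufficient condition for feasibility. The constant $1/4$ for the admission question alone should therefore be credited to these papers. Their algorithms, however, are sequential and make global choices, and their analyses bound the total weight of the output.

Our main contribution is to achieve this constant by schedulers that use a bounded number of rounds and give a guarantee to each individual link.
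\begin{itemize}
\item For every $\sigma\ge2$ there is a test and a scheduler, with radius and number of rounds depending only on $\sigma$, whose factor on graphs of induced star number at most $\sigma$ is less than
\[
\min\Big\{\frac{\sigma+1}{2},\ \frac\sigma4+\frac12\ln\sigma+1\Big\}
\]
(Theorem~\ref{thm:dist}).
\item For $0<\eps\le1$ there is a distance-1 test with factor exactly $\max\{\sigma/(4-\eps),(2000/\eps)^{50}\}$. Every admitted vector is served in $O(\eps^{-1}\log(2/\eps))$ rounds (Theorem~\ref{thm:nbhd}). For large $\sigma$, tuning $\eps$ gives the factor $\sigma/4+O(\sigma^{49/50})$.
\item Every test or scheduler of bounded radius has factor at least $\sigma/4$ over the graphs of induced star number at most $\sigma$ (Theorem~\ref{thm:lower}).
\end{itemize}
Both error terms are also smaller than the one in \cite{HM} for general weights, which is the case relevant to feasibility.

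Several ideas come from earlier work. The chains of independent sets in Section~\ref{sec:dist}, and the use of the arithmetic--geometric mean inequality along them, adapt the descent of \cite{HM}. We replace its search for one good set by a fixed mixture that is good for all links at once. The local distributions of Section~\ref{sec:nbhd} are of the kind used in \cite{Hu}, and sharing a cost among the leaves of a star also appears in \cite{TZ}. The quadratic potential of that section is a per-link form of the Motzkin--Straus-type potential in \cite{HM}. Tracking a convex function of a neighborhood's weight, and reweighting the survivors of a random deletion, follow the approach to local Shearer bounds in \cite{Da,MS}. The lower bound uses the conflict graph of a constraint system, as in the hardness proof of Lee and Manurangsi \cite{LM}.

\section{Distance-$d$ constraints}\label{sec:dist}

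For $\lambda\ge1$, let $t=t(\lambda)$ be the unique solution $t\ge1$ of
\[
2t-2\ln t-1=\lambda .
\]
For $0\le\lambda\le1$, let $t(\lambda)=1$. Define
\begin{equation}\label{eq:f}
f(\lambda)=\frac2t-\frac{\min\{1,\lambda\}}{t^2},\qquad
b(s)=\frac1{f(s)}=\frac{t(s)^2}{2t(s)-1}\quad(s\ge1).
\end{equation}
On $[0,1]$ we have $f(\lambda)=2-\lambda$. For $\lambda>1$ we have $df/dt=-2(t-1)/t^3$ and $d\lambda/dt=2(t-1)/t$. Hence $f'(\lambda)=-1/t^2$ everywhere, so $f$ is convex and decreasing, with $0<f\le2$. Also $t(s)\le2s$ for $s\ge1$, because $3s-1\ge2\ln 2s$.

We call the following sufficient condition the \emph{distance-$d$ constraints}.

\begin{Proposition}\label{prop:dist}
Let $s\ge1$, $0<\eps<1$ and $d=1+\lceil\eps^{-1}\ln 8s\rceil$. Suppose that for every link $\ell$,
\[
\tau(\Gamma[\ell])\le\frac{(1-\eps)s}{b(s)}\,T
\qquad\text{and}\qquad
T^*(\tau,B_d(\ell))\le\frac{1-\eps}{b(s)}\,T .
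\]
Then $\tau$ is feasible within duration $T$, and a scheduler serves it in $\exp(O(\eps^{-1}\log^2 2s))$ rounds.
\end{Proposition}

We first describe a step that both of our schedulers use.

\subsection{Contention phases}\label{sec:phase}

At any time some set $U$ of links is \emph{live}. Let $\mu$ be a finite measure on the independent subsets of $U$. Say that a set $A$ \emph{hits} $u$ if $A\cap\Gamma[u]\ne\emptyset$. For $u,v\in U$ put
\[
g_u=\mu\{A:u\in A\},\quad
\kappa_u=\mu\{A:A\text{ hits }u\},\quad
\kappa_{uv}=\mu\{A:A\text{ hits }u\text{ and }v\}.
\]
Within a phase, sums over links range over live links only. Note that $\kappa_u\le\sum_{v\in\Gamma[u]}g_v$.

A \emph{phase with step $h$} draws a Poisson process of sets with intensity $h\mu$. A live link $u$ is \emph{blocked} if some drawn set hits it. It is \emph{selected} if exactly one drawn set, counted with multiplicity, hits it, and that set contains it. Blocked links, including the selected ones, cease to be live.

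\begin{Lemma}\label{lem:phase}
The links selected during any sequence of phases form an independent set. In one phase, for $u,v\in U$ (possibly equal),
\begin{align*}
\Pr(u\text{ is selected})&=hg_ue^{-h\kappa_u},\\
\Pr(\text{neither $u$ nor $v$ is blocked})&=e^{-h(\kappa_u+\kappa_v-\kappa_{uv})}.
\end{align*}
\end{Lemma}

\begin{proof}
Suppose adjacent links $u,v$ are selected in the same phase. The drawn set containing $v$ hits $u$, so it also contains $u$. This contradicts its independence. The live neighbors of a selected link are blocked, so they are not selected later. The formulas follow because the numbers of sets drawn from disjoint families are independent Poisson variables.
\end{proof}

\subsection{A distributed scheduler}

The next lemma gives each link a share determined by its own row sum.

\begin{Lemma}\label{lem:dist}
Let $s,\eps,d$ be as in Proposition~\ref{prop:dist}. Suppose $x\ge0$ satisfies $x(\Gamma[\ell])\le s$ and $T^*(x,B_d(\ell))\le1$ for all $\ell$. Then in $\exp(O(\eps^{-1}\log^22s))$ rounds one can select an independent set that contains each link $u$ with probability at least $(1-\eps)\,x_u\,f\big(x(\Gamma[u])\big)$.
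\end{Lemma}

\begin{proof}
Put $\theta=1-\eps$. Initially $U$ is the support of $x$. The \emph{load} of a live link $u$ is $\lambda_u=x(\Gamma[u]\cap U)$.

\medskip\noindent\emph{The measure.}
For a live link $c$, let $J_1,\dots,J_d$ be independent samples of a random independent subset of $B_d(c)$ that contains each $v\in B_d(c)$ with probability $x_v$. Define a chain by
\[
A_0=\{c\},\qquad A_{j+1}=J_{j+1}\cap\Gamma[A_j]\cap U\quad(0\le j<d).
\]
Each $A_j$ is an independent subset of $B_j(c)$. So for $j<d$, given $A_j$, each live $v\in\Gamma[A_j]$ lies in $A_{j+1}$ with probability $x_v$.

Let $\mu_j$ be the sum over $c\in U$ of $x_c$ times the law of $A_j$. Set
\[
\mu=\sum_{j=0}^d\omega_j\mu_j,\qquad
\omega_0=1,\quad\omega_{j+1}=2\theta^j\omega_j\quad(0\le j<d),
\]
and put $\omega_{-1}=\omega_{d+1}=0$. Define
\[
D_u=\sum_{v\in\Gamma[u]}x_v(\kappa_v-\kappa_{uv}).
\]
A superscript $j$ on $g$, $\kappa$ or $D$ refers to $\mu_j$ in place of $\mu$. By construction,
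\begin{equation}\label{eq:g}
g^0_u=x_u,\qquad g_u^{j+1}=x_u\kappa_u^j\quad(0\le j<d).
\end{equation}
By induction $\kappa_u^j\le s^{j+1}$. Hence $\kappa_u\le K:=(d+1)(2s)^{d+1}$.

If $A_j$ hits $u$, then $A_{j+1}$ hits $u$ with conditional probability at most $\min\{1,\lambda_u\}$. If $A_j$ does not hit $u$, this probability is at most the sum of $x_v$ over the live $v\in\Gamma[u]$ that $A_j$ hits. Therefore
\begin{equation}\label{eq:rec}
\kappa_u^{j+1}\le\min\{1,\lambda_u\}\,\kappa_u^j+D_u^j .
\end{equation}
This also holds for $j=d$ if we put $\kappa_u^{d+1}=0$.

\medskip\noindent\emph{An inequality at each link.}
Fix a live $u$, and write $t=t(\lambda_u)$ and $f=f(\lambda_u)$. By \eqref{eq:f}, \eqref{eq:g} and \eqref{eq:rec},
\[
\frac{g_u}{x_u}+\frac{\theta D_u}{t^2}-\theta f\kappa_u
\ \ge\ 1+\sum_{j=0}^d\kappa_u^j\Big(\omega_{j+1}+\frac{\theta\omega_{j-1}}{t^2}-\frac{2\theta\omega_j}{t}\Big).
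\]
Every bracket is nonnegative. For $j=0$ this holds because $\omega_1=2$ and $t\ge1$. For $0<j<d$ it follows from $\omega_{j+1}\omega_{j-1}=\theta\omega_j^2$ and the arithmetic--geometric mean inequality. For $j=d$ it amounts to $4t\theta^{d-1}\le1$, which holds because $t\le2s$ and $\theta^{d-1}\le1/(8s)$. Thus
\begin{equation}\label{eq:drift}
\frac{g_u}{x_u}+\frac{\theta D_u}{t^2}\ \ge\ 1+\theta f\kappa_u .
\end{equation}

\medskip\noindent\emph{One phase.}
Take $h=1/(8sK^2)$. Define $Y_u$ to be $1$ if $u$ has been selected, $\theta x_uf(\lambda_u)$ if $u$ is live, and $0$ otherwise. Primes denote values after the phase. Suppose $u$ is live before it. By Lemma~\ref{lem:phase} and $1-e^{-y}\ge y-y^2$,
\[
\E[\lambda_u-\lambda_u'\mid u\text{ not blocked}]
=\sum_{v\in\Gamma[u]}x_v\big(1-e^{-h(\kappa_v-\kappa_{uv})}\big)
\ge hD_u-sh^2K^2 .
\]
Convexity gives $f(\lambda_u')\ge f+(\lambda_u-\lambda_u')/t^2$. Using \eqref{eq:drift}, and then $e^{-y}\ge1-y$ and $f\le2$, we get
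\begin{align*}
\frac{\E Y_u'}{x_u}
&\ge e^{-h\kappa_u}\Big(\frac{hg_u}{x_u}+\theta f+\frac{h\theta D_u}{t^2}\Big)-sh^2K^2\\
&\ge e^{-h\kappa_u}\big(\theta f\,(1+h\kappa_u)+h\big)-sh^2K^2\\
&\ge\theta f+h-(s+3)h^2K^2\ \ge\ \theta f+\frac h2 .
\end{align*}
So $Y_u$ increases in expectation by at least $hx_u/2$ in each phase that $u$ enters live. In other phases it does not change.

\medskip\noindent\emph{All phases.}
Run $N=\lceil4/h\rceil$ phases, each with the measure defined by the current $U$. Let $q$ be the probability that $u$ is live at the end. Then $u$ enters each phase live with probability at least $q$. Hence, for the final value of $Y_u$,
\[
\Pr(u\text{ is selected})+2x_uq\ \ge\ \E Y_u\ \ge\ \theta x_uf\big(x(\Gamma[u])\big)+\frac{Nh}{2}\,x_uq .
\]
Since $Nh/2\ge2$, this is the required probability bound.

To carry out a phase, each live $c$ draws, for each $j$, a Poisson number of independent copies of $A_j$ with mean $h\omega_jx_c$. It announces them within distance $d+1$. This takes $O(d)$ rounds. The total is $O(dsK^2)=\exp(O(\eps^{-1}\log^22s))$.
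\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dist}]
Apply Lemma~\ref{lem:dist} to $x=b(s)\tau/((1-\eps)T)$. Since $f$ is decreasing, each $u$ is selected with probability at least $(1-\eps)x_uf(s)=\tau_u/T$.
\end{proof}

\subsection{Worst-case performance}

\begin{Theorem}\label{thm:dist}
On a conflict graph $G_C$ with at least one edge, the distance-$d$ constraints with parameters $s,\eps$ have factor exactly
\[
\frac{b(s)}{1-\eps}\,\max\Big\{1,\frac{\sigma(G_C)}{s}\Big\}.
\]
Consequently, for every integer $\sigma\ge2$ there is a test with factor less than
\[
\min\Big\{\frac{\sigma+1}2,\ \frac\sigma4+\frac12\ln\sigma+1\Big\}
\]
on all graphs with $\sigma(G_C)\le\sigma$, and a scheduler that serves every admitted vector. The radius and the number of rounds depend only on $\sigma$.
\end{Theorem}

\begin{proof}
Over $\tau\in P_I$ and $\ell\in L$, the maximum of $\tau(\Gamma[\ell])$ is $\sigma(G_C)$ by \eqref{eq:row}. The maximum of $T^*(\tau,B_d(\ell))$ is $1$, attained by a unit demand at one link. This gives the formula. For a graph without edges both maxima are $1$.

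For the second statement take $s=\sigma$ and $\eps$ small. It suffices to show that $b(\sigma)$ is strictly below both bounds. With $t=t(\sigma)$ we have
\[
\frac{\sigma+1}{2}=t-\ln t,\qquad
b(\sigma)=\frac t2+\frac14+\frac1{8t-4}=\frac\sigma4+\frac12+\frac12\ln t+\frac1{8t-4}.
\]
Since $2.35-\ln2.35<1.5$, we have $2.35<t\le2\sigma$. The second bound follows from $\frac12+\frac12\ln2+\frac1{14.8}<1$. For the first,
\[
\frac{\sigma+1}{2}-b(\sigma)=\frac t2-\ln t-\frac14-\frac1{8t-4}.
\]
The right side is increasing for $t\ge2$ and exceeds $0.002$ at $t=2.35$.
\end{proof}

\section{Neighborhood constraints}\label{sec:nbhd}

The preceding test looks beyond a link's neighbors, and its scheduler uses a number of rounds exponential in $1/\eps$. For large $\sigma$ both drawbacks can be removed. The following \emph{neighborhood constraints} relax the row constraints by a factor of almost four, provided each neighborhood taken alone has a short schedule.

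\begin{Proposition}\label{prop:nbhd}
Let $0<\eps\le1$ and $\delta=(\eps/2000)^{50}$. Suppose that for every link $\ell$,
\[
\tau(\Gamma[\ell])\le(4-\eps)T\qquad\text{and}\qquad T^*(\tau,\Gamma[\ell])\le\delta T .
\]
Then $\tau$ is feasible within duration $T$, and a scheduler serves it in $O(\eps^{-1}\log(2/\eps))$ rounds.
\end{Proposition}

Sufficiency for some $\delta=\delta(\eps)>0$ is implicit in \cite{Hu}. What is new is the scheduler and the polynomial value of $\delta$. Throughout this section,
\[
T=1,\qquad h=\eps/2000,\qquad M=h^{-34}.
\]

\subsection{Proposals from one neighborhood}

Each link will propose a thinned independent subset of its neighborhood. The thinning probability is itself random. Put $\gamma=1/33$, let $X$ satisfy $\Pr(X>y)=hy^{-\gamma}$ for $y\ge h^{33}$, and let $p=\min\{1,X\}$. Note that $Mp\ge1/h$.

\begin{Lemma}\label{lem:scale}
For every integer $k\ge1$,
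\[
\E\min\Big\{pk,\frac1{pk}\Big\}\le\frac1{16}\Pr(pk\ge1)+h .
\]
\end{Lemma}

\begin{proof}
The variable $Y=kX$ has density $\gamma y_0^\gamma y^{-1-\gamma}$ on $[y_0,\infty)$, where $y_0=kh^{33}$. If $y_0\le1$, then
\[
\E\min\{Y,1/Y\}\le\gamma y_0^\gamma\Big(\frac1{1-\gamma}+\frac1{1+\gamma}\Big)\le\frac{y_0^\gamma}{16}=\frac{\Pr(Y\ge1)}{16}.
\]
If $y_0>1$, the expectation is at most $\gamma$ and $\Pr(Y\ge1)=1$, so the same bound holds. Finally, $pk=Y$ outside an event of probability $h$, the minimum is always at most $1$, and $pk\ge1$ exactly when $Y\ge1$.
\end{proof}

The state of the scheduler is a vector $z\ge0$, whose support is the set of live links. Put $\lambda_u=z(\Gamma[u])$ and $r_u=2-\lambda_u$. At the start of each phase we will have
\begin{equation}\label{eq:inv}
\lambda_u\le2\quad\text{and}\quad T^*(4Mz,\Gamma[u])\le1\qquad\text{for every live }u .
\end{equation}
For live $u$ this gives $0\le r_u\le2$ and $r_u\lambda_u\le1$. It also gives, for each live $c$, a random independent set $J_c$ of live links in $\Gamma[c]$ that contains each such link $v$ with probability $Mz_vr_v^2$.

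The measure $\mu$ is the sum of two parts.
\begin{itemize}
\item \emph{Singletons.} For each live $v$, the set $\{v\}$ has mass $z_vr_v(1-r_v\lambda_v)$.
\item \emph{Proposals.} For each live \emph{center} $c$, sample $J=J_c$ and $p$ independently. Form $A$ by keeping each element of $J$ independently with probability $p$. Multiply the law of $(J,p,A)$ by the factor $z_c/(Mp)$. Let $\nu$ be the resulting measure on tuples $(c,J,p,A)$. Its contribution to $\mu$ is its image under the map to $A$.
\end{itemize}
For live $c\in\Gamma[v]$, the proposals with center $c$ and $v\in A$ have mass $z_cz_vr_v^2$. Hence
\begin{equation}\label{eq:rates}
g_v=z_vr_v,\qquad\kappa_u\le\sum_{v\in\Gamma[u]}g_v\le4 .
\end{equation}
For a proposal, write $k_u=|J\cap\Gamma[u]|$, and define
\[
\xi_u=\int\min\{1,pk_u\}^2\,d\nu .
\]
Then $0\le\xi_u\le\int pk_u\,d\nu\le\sum_{v\in\Gamma[u]}g_v\le4$.

The next lemma bounds how often a link and its neighbors are hit together. It is the source of the constant $1/4$.

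\begin{Lemma}\label{lem:key}
If \eqref{eq:inv} holds, then every live $u$ satisfies
\[
\sum_{w\in\Gamma[u]}z_w(\kappa_{uw}-\xi_w)+r_u\xi_u\ \le\ \frac{\lambda_u}4+12h .
\]
\end{Lemma}

\begin{proof}
Call a proposal \emph{near} if its center is in $\Gamma[u]$, and \emph{far} otherwise. Since $Mp\ge1/h$, the near proposals have total mass at most $h\lambda_u\le2h$. Let $\xi$ be the contribution of the far proposals to $\xi_u$. Then $\xi_u\le\xi+2h$.

Call a far proposal \emph{light} if $pk_u<1$, and \emph{heavy} otherwise. For live $v\in\Gamma[u]$, let $g_v^-$ be the singleton mass of $v$ plus the mass of the light proposals with $v\in A$. Let $g_v^+$ be the mass of the heavy proposals with $v\in A$. Put $m_v=z(\Gamma[u]\cap\Gamma[v])$. The near proposals with $v\in A$ have mass $m_vz_vr_v^2$, so
\begin{equation}\label{eq:far}
g_v^-+g_v^+=z_vr_v(1-r_vm_v).
\end{equation}

Fix $(c,J,p)$ and $w\in\Gamma[u]$. If $A$ hits both $u$ and $w$, then either it meets $\Gamma[u]\cap\Gamma[w]$, or it meets each of $\Gamma[u]\setminus\Gamma[w]$ and $\Gamma[w]\setminus\Gamma[u]$. The last two events are independent, with probabilities at most $\min\{1,pk_u\}$ and $\min\{1,pk_w\}$. So $A$ hits both links with probability at most
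\[
\mathbf 1_{\{pk_u<1\}}\,p\,|J\cap\Gamma[u]\cap\Gamma[w]|+\min\{1,pk_u\}^2+\min\{1,pk_w\}^2 .
\]
The indicator is allowed because the middle term equals $1$ when $pk_u\ge1$. Integrate over the far proposals, and add the singletons and the near proposals. This gives
\[
\kappa_{uw}\le\sum_{v\in\Gamma[u]\cap\Gamma[w]}g_v^-+\xi+\xi_w+2h .
\]
Multiply by $z_w$ and sum over $w\in\Gamma[u]$. Since $\lambda_u+r_u=2$, the left side of the lemma is at most
\begin{equation}\label{eq:mid}
\sum_{v\in\Gamma[u]}g_v^-m_v+2\xi+4h .
\end{equation}

Next, apply Lemma~\ref{lem:scale} with $J$ fixed. Outcomes with $k_u=0$ contribute nothing, so
\begin{align*}
\xi&=\sum_{c\notin\Gamma[u]}\frac{z_c}{M}\,\E\Big[k_u\min\Big\{pk_u,\frac1{pk_u}\Big\}\Big]\\
&\le\sum_{c\notin\Gamma[u]}\frac{z_c}{M}\,\E\Big[\frac{k_u}{16}\mathbf 1_{\{pk_u\ge1\}}+hk_u\Big]
\ \le\ \frac1{16}\sum_{v\in\Gamma[u]}g_v^++4h .
\end{align*}
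With \eqref{eq:far}, this shows that \eqref{eq:mid} is at most
\[
\sum_{v\in\Gamma[u]}z_v\,r_v(1-r_vm_v)\max\Big\{m_v,\frac18\Big\}+12h .
\]
Each summand is at most $z_v/4$, because $r_vm_v(1-r_vm_v)\le1/4$ and $r_v\le2$.
\end{proof}

\subsection{A faster scheduler}

\begin{proof}[Proof of Proposition~\ref{prop:nbhd}]
Start from $z^{(0)}=\tau/(4-\eps)$, for which every $\lambda_u\le1$. Run $N=\lceil4h^{-1}\ln(1/h)\rceil$ phases with step $h$ and the measure $\mu$ above. After each phase, put
\[
\tilde z_u=\begin{cases}z_u\,e^{h(\kappa_u-\xi_u-1/4)}&\text{if $u$ was live and is not blocked,}\\0&\text{otherwise.}\end{cases}
\]
The next state has $z'_u=\tilde z_u$ if $\tilde z(\Gamma[u])\le2$, and $z_u'=0$ otherwise. Each center draws its own proposals, and $\kappa_u$ and $\xi_u$ depend only on data within distance $4$ of $u$. So a phase takes $O(1)$ rounds.

The update preserves the first condition in \eqref{eq:inv}. A coordinate grows by a factor of at most $e^{15h/4}$ per phase, so $z^{(i)}\le h^{-15}z^{(0)}$ for $i<N$. Hence $4Mz^{(i)}\le\frac43h^{-49}\tau\le\tau/\delta$, which gives the second condition.

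Define $\Psi_u(z)=z_u\big(2-z(\Gamma[u])\big)$. By Lemma~\ref{lem:phase} and \eqref{eq:rates}, a phase started from $z$ selects $u$ with probability at least $(1-4h)h\Psi_u(z)$. We show that $\Psi_u$ decays slowly.

First, $\Psi_u(z')\ge\Psi_u(\tilde z)$. Indeed, if $\tilde z(\Gamma[u])>2$, the right side is nonpositive and the left side is zero. Otherwise $z_u'=\tilde z_u$ and $z'\le\tilde z$. Next, for live $u$, Lemma~\ref{lem:phase} gives
\begin{align*}
\E\tilde z_u&=z_ue^{-h(\xi_u+1/4)},\\
\E\Psi_u(\tilde z)&=z_ue^{-h(\xi_u+1/4)}\Big(2-\sum_{w\in\Gamma[u]}z_we^{h(\kappa_{uw}-\xi_w-1/4)}\Big).
\end{align*}
Here $|\kappa_{uw}-\xi_w-1/4|\le17/4$. By $e^y\le1+y+y^2$ for $|y|\le1$ and Lemma~\ref{lem:key}, the expression in parentheses is at least
\[
2-\lambda_u+h(r_u\xi_u-12h)-37h^2=r_u(1+h\xi_u)-49h^2 .
\]
Moreover, $e^{-h(\xi_u+1/4)}(1+h\xi_u)\ge(1-h/4)(1-h^2\xi_u^2)\ge1-h/4-16h^2$. Since $r_u\le2$, we conclude that
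\[
\E\Psi_u(z')\ge(1-h/4)\Psi_u(z)-81h^2z_u,\qquad\E z_u'\le e^{-h/4}z_u .
\]
Both inequalities are trivial if $u$ is not live.

Let $\psi_i=\E\Psi_u(z^{(i)})$. Then $\psi_0\ge z_u^{(0)}$ and $\psi_N\le2e^{-hN/4}z_u^{(0)}\le2hz_u^{(0)}$. Summing over the phases and using $\sum_{i\ge0}e^{-hi/4}\le5/h$ gives
\[
\frac h4\sum_{i<N}\psi_i\ \ge\ \psi_0-\psi_N-405hz_u^{(0)}\ \ge\ (1-407h)z_u^{(0)} .
\]
A link is selected in at most one phase. So $u$ is selected with probability at least
\[
(1-4h)h\sum_{i<N}\psi_i\ \ge\ (4-1644h)z_u^{(0)}\ \ge\ (4-\eps)z_u^{(0)}=\tau_u .\qedhere
\]
\end{proof}

\subsection{Worst-case performance}

\begin{Theorem}\label{thm:nbhd}
Let $0<\eps\le1$, and let $G_C$ have at least one edge. The neighborhood constraints form a distance-1 test with factor exactly
\[
\max\Big\{\frac{\sigma(G_C)}{4-\eps},\ \Big(\frac{2000}{\eps}\Big)^{50}\Big\},
\]
and every admitted vector is served in $O(\eps^{-1}\log(2/\eps))$ rounds. For large $\sigma=\sigma(G_C)$, a suitable $\eps$ gives the factor $\sigma/4+O(\sigma^{49/50})$.
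\end{Theorem}

\begin{proof}
Proposition~\ref{prop:nbhd} gives sufficiency and the scheduler. The factor follows from \eqref{eq:row} as in Theorem~\ref{thm:dist}. For the last claim take $\eps=2000(4/\sigma)^{1/50}$. This is at most $1$ for large $\sigma$, and it makes the second term in the maximum equal to $\sigma/4$.
\end{proof}

\section{A lower bound for all local mechanisms}\label{sec:lower}

Let $\mathcal G_\sigma$ be the class of graphs with induced star number at most $\sigma$. Say that a scheduler has \emph{radius $d$} if the output at each link depends only on its distance-$d$ view and on the private random choices of the links in that view. A scheduler with $R$ rounds has radius at most $R+1$.

\begin{Theorem}\label{thm:lower}
Let $\sigma,d\ge1$ be integers and let $\beta\ge1$. Suppose that one of the following exists.
\begin{enumerate}
\item[(a)] A distance-$d$ test that, on every graph in $\mathcal G_\sigma$, admits all vectors in $\beta^{-1}P_I$ and only vectors in $P_I$.
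\item[(b)] A scheduler of radius $d$ that, on every graph in $\mathcal G_\sigma$, serves all vectors in $\beta^{-1}P_I$ within duration $1$.
\end{enumerate}
Then $\beta\ge\frac12\lceil\sigma/2\rceil\ge\sigma/4$.
\end{Theorem}

\begin{proof}
Put $k=\lceil\sigma/2\rceil$. We may assume $k\ge3$. There are finite $k$-regular graphs of arbitrarily large girth \cite{ES}. Take one, $H$, with girth greater than $2d+5$. Let it have $n$ vertices and $m=kn/2$ edges. Orient its edges and fix an integer $q>2^m$.

Give each edge $e$ an independent uniform shift $a_e\in\mathbb Z_q$. A labeling $\phi:V(H)\to\mathbb Z_q$ \emph{satisfies} $e=(v,w)$ if $\phi(w)=\phi(v)+a_e$. The probability that some labeling satisfies $n+1$ edges is at most $q^n2^mq^{-n-1}<1$. Fix shifts for which every labeling satisfies at most $n$ edges.

The links of $G_C$ are the pairs $(e,i)\in E(H)\times\mathbb Z_q$. If $e=(v,w)$, the link $(e,i)$ assigns the label $i$ to $v$ and the label $i+a_e$ to $w$. Two links conflict if they assign different labels to a common vertex. The links over any one edge form a clique, and the neighbors of a link lie over at most $2k-1\le\sigma$ edges. So $G_C\in\mathcal G_\sigma$.

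The links of an independent set lie over distinct edges, all satisfied by one labeling. Hence an independent set has at most $n$ links. Give every link the demand $\tau_\ell=1/q$. The total demand is $m$, so $T^*(\tau,L)\ge m/n=k/2$.

Fix a link $\ell$ and let $G'=G_C[B_{d+1}(\ell)]$, which is in $\mathcal G_\sigma$. The links of $G'$ lie over edges inside a ball of radius $d+2$ in $H$. These edges form a forest, so some labeling $\phi$ satisfies them all. The $q$ labelings $\phi+i$ partition the links of $G'$ into $q$ independent sets. Thus $\tau$ is feasible on $G'$ within duration $1$.

The link $\ell$ and its neighbors have the same distance-$d$ views in $G'$ as in $G_C$. Run the mechanism on $G_C$ with demands $\tau/\beta$. In case (a), $\ell$ accepts, because it accepts in $G'$. In case (b), for the same reason, $\ell$ is selected with probability at least $\tau_\ell/\beta$, and never together with a neighbor. This holds for every $\ell$, so in both cases $\tau/\beta\in P_I$. Therefore $\beta\ge k/2$.
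\end{proof}

By Theorems~\ref{thm:dist} and~\ref{thm:lower}, for $\sigma\ge2$ the best factor attainable on $\mathcal G_\sigma$ with bounded radius lies between $\sigma/4$ and $\sigma/4+\frac12\ln\sigma+1$. This holds both for admission and for scheduling.

\section{Examples}\label{sec:ex}

The table compares the row constraints with $b(\sigma)$, rounded up. The factor in Theorem~\ref{thm:dist}, with $s=\sigma$, tends to $b(\sigma)$ as $\eps\to0$.
\begin{center}
\begin{tabular}{l|ccccc}
row constraints, $\sigma$&2&3&5&10&100\\\hline
distance-$d$ constraints, $b(\sigma)$&1.497&1.88&2.54&4.03&27.51
\end{tabular}
\end{center}

For line graphs and unit disk graphs, the scaled clique constraints discussed in \cite{G11} already have admission factors below $b(2)$ and $b(5)$ respectively. Our results are aimed at networks without such structure.

One example is two-hop interference. Here the links are the edges of a simple network graph of maximum degree $\Delta\ge2$, and two links conflict if they share an endpoint or are joined by an edge. Every link that conflicts with $\{v,w\}$ contains one of the at most $2\Delta-2$ other nodes adjacent to $v$ or $w$. So $\sigma(G_C)\le2\Delta-2$, which is the resulting guarantee for the row constraints. Theorem~\ref{thm:dist} gives the following.

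\begin{Corollary}
Under two-hop interference in networks of maximum degree $\Delta\ge2$, admission and scheduling can be done with factor less than $\Delta/2+\frac12\ln\Delta+1$, in a number of rounds depending only on $\Delta$.
\end{Corollary}

\section{Fractional chromatic number}\label{sec:frac}

Let $G=(V,E)$ be a graph with vertex weights $x\ge0$, not all zero. Its weighted fractional chromatic number is $\chi_f(G_x)=T^*(x,V)$. Put
\[
B=\max_{v\in V}x(\Gamma[v]),\qquad\rho=\max_{v\in V}T^*(x,\Gamma[v]).
\]
The row constraints give $\chi_f(G_x)\le B$.

\begin{Corollary}
$\chi_f(G_x)\le B/4+1600\,B^{49/50}\rho^{1/50}$.
\end{Corollary}

\begin{proof}
Put $\eps=2000(4\rho/B)^{1/50}$. If $\eps\le1$, Proposition~\ref{prop:nbhd} applies with $T=B/(4-\eps)$, since $\delta T\ge\rho$. If $\eps>1$, use $\chi_f(G_x)\le B$. In both cases $\chi_f(G_x)\le B/4+3\eps B/4$, and $1500\cdot4^{1/50}<1600$.
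\end{proof}

In particular, a graph of maximum degree $\Delta$ whose neighborhoods have fractional chromatic number $o(\Delta)$ has $\chi_f\le(1/4+o(1))\Delta$. The graphs of Section~\ref{sec:lower} show that $1/4$ cannot be lowered. The bound of Davies \cite{Da}, of order $\Delta\log\rho/\log\Delta$ for $\rho\ge2$, is stronger when $\rho$ is at most a small power of $\Delta$.

\section{Concluding remarks}

For large induced star number, the price of locality is $(1/4+o(1))\sigma$, both for admitting demands and for serving them. A one-hop test already attains the leading term, and no larger fixed radius improves it.

The constants in Section~\ref{sec:nbhd} and the number of rounds in Section~\ref{sec:dist} are large, and both mechanisms require links to solve local scheduling problems exactly. It would be useful to obtain similar factors with short messages and light computation. We also leave open whether a scheduler with a bounded number of rounds can avoid the term $\frac12\ln\sigma$, and what the true second-order term is for one-hop tests.

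\end{document}
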